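\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{defi}{Definition}
\newtheorem{ass}{Assumption}
\newcommand{\Pf}{P_{\mathrm{fail}}}
\newcommand{\Pm}{P_{\mathrm{miss}}}

\title{\LARGE\bf Sample-based observability of invertible linear
discrete-time systems under random sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when $k$ output samples, drawn independently and uniformly from a window of length $T\ge k$, determine the state of every observable linear discrete-time system of order $n\ge3$ with an invertible system matrix. Pathological periods and Jordan blocks are allowed. It is necessary that the samples meet every residue class modulo every $h\le n$. For $k\ge c_0n\log n$, with an absolute constant $c_0$, we prove that missed classes account for all but a fraction $e^{-k/(10n)}$ of the failures, however long the window is. For systems with rational entries and $T\ge n^2$, we show that there is a sharp threshold at $2n\log n$ samples.
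\end{abstract}

\section{INTRODUCTION}

A state estimator often has no influence on when it receives data. Packets are lost in a network, and laboratory tests are made when the patient is available. Moreover, the model may be unknown when the data are collected. One would therefore like to know how many irregular measurements determine the state, whichever system produced them.

For continuous-time systems, bounds on the number of arbitrary samples are given in \cite{wang,zeng}. The discrete-time problem was posed by Krauss, Lopez and M\"uller \cite{klm}. They characterized the pathological periods, i.e., the integers $h$ for which two distinct eigenvalues have the same $h$-th power. They also treated second-order systems, real eigenvalues, and specially constructed sampling schemes. For general systems, they singled out randomly taken measurements as a difficult case. Their example is a system with $A^n=\gamma I$, which is observable from a set of samples only if the set meets every residue class modulo $n$. Hence, no useful bound can hold for every placement of the samples.

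In the absence of pathological periods, bounds for the zeros of linear recurrences \cite{schmidt,av} show that a very large number of arbitrary samples, depending only on $n$, is sufficient. For one given system, data losses are studied in \cite{jungers,park}. The closest results that hold for many systems at once come from compressed sensing. They concern simple eigenvalues that are $T$-th roots of unity, where $T$ is the window length. In that case, $O(n\log^2n\log T)$ random samples give the restricted isometry property \cite{hr}, and this was recently improved to $O(n\log n\log(2eT/n))$ \cite{bik}. This property is stronger than full rank, and it forces a dependence on $T$ \cite{blm}. The coupon collector lower bound $n\log n$ for full rank also appears in \cite{blm}. For Walsh functions, even full rank requires a number of random samples that grows with $T$ \cite{walsh}.

In this paper, we consider all observable systems of order $n\ge3$ with an invertible system matrix, and $k$ independent uniform samples from a window of length $T\ge k$. We show that the obstruction found in \cite{klm}, taken for all periods $h\le n$, is the dominant one. First, for $k\ge c_0n\log n$, the probability that the samples fail for at least one system is
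\begin{equation}
\Big(1+O\big(\tfrac kT+e^{-k/(10n)}\big)\Big)\sum_{h=2}^n h\Big(1-\frac1h\Big)^k .
\label{eq:main}
\end{equation}
The sum is the expected number of missed residue classes in a long window. In particular, $O(n\log n)$ random samples suffice with high probability, independently of $T$. Second, for systems with rational entries and $T\ge n^2$, the failure probability drops from near one to near zero at $(2+o(1))n\log n$ samples. Both results concern the rank condition and make no claim about sensitivity to noise.

Section~\ref{sec:prob} states the problem. Section~\ref{sec:path} studies outputs that vanish at many instances, and Section~\ref{sec:schemes} contains the two theorems. Section~\ref{sec:con} concludes. Two algebraic proofs are deferred to the Appendix.

\section{Problem formulation}
\label{sec:prob}
We study real systems
\begin{equation}
x(t+1)=Ax(t)+Bu(t),\quad y(t)=Cx(t)+Du(t)
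\label{eq:sys}
\end{equation}
with $x(t)\in\mathbb R^n$, $n\ge3$, a known input, and any number of outputs. We use the two assumptions of \cite{klm}.

\begin{ass}\label{a1}
The pair $(A,C)$ is observable.
\end{ass}
\begin{ass}\label{a2}
The matrix $A$ is invertible.
\end{ass}

The outputs at the instances $t_1,\dots,t_k$ determine $x(0)$ if and only if the matrix
\begin{equation}
\begin{bmatrix}(CA^{t_1})^\top&\cdots&(CA^{t_k})^\top\end{bmatrix}^\top
\label{eq:obs}
\end{equation}
has rank $n$.

\begin{defi}[Universal and covering samples]
The samples $t_1,\dots,t_k$ are \emph{universal} if (\ref{eq:obs}) has rank $n$ for every system (\ref{eq:sys}) satisfying Assumptions \ref{a1} and \ref{a2}. They are \emph{covering} if they meet every residue class modulo every $h\le n$.
\end{defi}

Throughout, $t_1,\dots,t_k$ are independent and uniformly distributed on $[0,T)$. We write $\Pf$ for the probability that they are not universal and $\Pm$ for the probability that they are not covering. Intervals consist of integers, and their length is their cardinality. Logarithms are natural. Constants are absolute unless stated otherwise.

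A sequence $y$ indexed by $\mathbb Z$, with values in a field, has \emph{order at most $n$} if $\sum_a\beta_ay(t+a)=0$ for all $t$, for some monic polynomial $Q(\lambda)=\sum_a\beta_a\lambda^a$ over this field with $\deg Q\le n$ and $\beta_0\ne0$. We use three standard facts about such sequences.
\begin{itemize}
\item[(F1)] If $y$ vanishes at $n$ consecutive instances, then $y=0$.
\item[(F2)] Two of them that agree at $2n$ consecutive instances are equal, since their difference has order at most $2n$.
\item[(F3)] Over $\mathbb C$, one has $y(t)=\sum_jp_j(t)\lambda_j^t$ with distinct $\lambda_j\ne0$ and nonzero polynomials $p_j$. The terms are unique up to renumbering, and the exact order is $\sum_j(1+\deg p_j)$.
\end{itemize}

\section{Pathological sampling sequences and sparse outputs}
\label{sec:path}
We first compute the probability of the known obstruction. We then show that every other obstruction needs an output that is nonzero more often, and we prepare the counting of such outputs.

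\subsection{Missed residue classes}

\begin{lem}\label{lem:seq}
(i) Under Assumptions \ref{a1} and \ref{a2}, if (\ref{eq:obs}) has rank less than $n$, then a nonzero sequence of order at most $n$ vanishes at all $t_i$. It can be chosen over the field generated by the entries of $A$ and $C$.

(ii) If the samples are not covering, then (\ref{eq:obs}) has rank less than $n$ for some single-output system with integer entries that satisfies both assumptions.
\end{lem}
\begin{proof}
(i) Take $\xi\ne0$ in the kernel of (\ref{eq:obs}), with entries in that field. By observability, some component of $CA^t\xi$ is a nonzero sequence. Its order is at most $n$ by the Cayley--Hamilton theorem.

(ii) Suppose a class modulo $h\le n$ is missed. The free outputs of the observable companion form of $(\lambda^h-1)(\lambda-2)^{n-h}$ are all solutions of the corresponding recurrence. The indicator function of the missed class is one of them.
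\end{proof}

Covering samples need not be universal. For a prime $h>n$, the samples $0,h,\dots,(n-1)h$ are covering, but they fail for single-output systems with pathological period $h$. Let $\sigma$ denote the sum in (\ref{eq:main}).

\begin{lem}\label{lem:miss}
(i) If $T\ge k\ge n$, then $\Pm$ and $\sigma$ are at least $e^{-11k/(9n)}$, and
\[
\Pm=(1+O(k/T))\,\sigma+O(n^4e^{-3k/(2n)}).
\]
(ii) Fix $\varepsilon\in(0,1)$. If $T\ge n^2$ and $k\le(2-\varepsilon)n\log n$, then $\Pm\to1$ as $n\to\infty$.
\end{lem}
\begin{proof}
(i) Some class modulo $n$ has at most $T/n$ elements in $[0,T)$. Thus both quantities are at least $(1-1/n)^k$, and $-n\log(1-1/n)\le3\log\frac32<\frac{11}9$.

The number of elements of a class modulo $h\ge2$ in $[0,T)$ differs from $T/h$ by less than one. The class is therefore missed with probability $(1+O(k/T))(1-1/h)^k$. Of two distinct classes with moduli at most $n$, one has at least half of its density outside the other. Their union contains at least $3T/(2n)-3$ elements of $[0,T)$, so it is missed with probability $O(e^{-3k/(2n)})$. Bonferroni's inequalities give the claim.

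(ii) Let $N$ count the missed classes whose modulus is a prime in $[(1-\varepsilon/4)n,n]$. Since $k/T\to0$, the prime number theorem gives
\[
\mathbb EN\ge n^{2-(2-\varepsilon)/(1-\varepsilon/4)-o(1)}\to\infty .
\]
The complement of two distinct classes with prime moduli $h,h'$ has density at most $(1-1/h)(1-1/h')$, up to an error $O(1/T)$ in the window. Hence $\mathbb EN^2\le\mathbb EN+(1+o(1))(\mathbb EN)^2$, and Chebyshev's inequality applies.
\end{proof}

\subsection{Outputs that are not combs}
Call a sequence a \emph{comb} if its support is a residue class modulo some $h\le n$. A comb cannot vanish at covering samples. By (F1), the support of any nonzero sequence of order at most $n$ has density at least $1/n$. For periodic sequences, this is the uncertainty principle of \cite{ds}, where combs are identified as the extremal cases. The next lemma shows that all other sequences stay away from this bound. Its proof uses the cancellation step of shift-register synthesis \cite{massey}.

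\begin{lem}\label{lem:gap}
Let $y\ne0$ have order at most $n$ and not be a comb. Then every interval of length $\ell$ contains at least $\frac{4\ell}{3n}-2$ instances with $y(t)\ne0$.
\end{lem}
\begin{proof}
Let $(\tau_i)_{i\in\mathbb Z}$ list the support in increasing order. The gaps $g_i=\tau_{i+1}-\tau_i$ are at most $n$ by (F1). Fix $i$ and put
\[
v(t)=y(\tau_i)\,y(t+g_i)-y(\tau_{i+1})\,y(t).
\]
This sequence satisfies the recurrence of $y$, and it vanishes for
\[
-\min\{g_{i-1},g_i\}<t-\tau_i<\min\{g_i,g_{i+1}\}.
\]
If $v=0$, then $y$ is a comb with modulus $g_i$. Hence $v\neq0$, and by (F1) the two minima have sum at most $n$. The two corresponding maxima have sum at most $2n$, so
\[
g_{i-1}+2g_i+g_{i+1}\le3n .
\]
Suppose the support points in the interval are $\tau_1,\dots,\tau_N$. Summing over $i=0,\dots,N$ gives
\[
4\ell\le4(g_0+\dots+g_N)\le3n(N+1)+2n,
\]
which implies the claim.
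\end{proof}

\begin{rem}
For $n=2h$, the factor $4/3$ is attained. Let $y$ vanish outside $h\mathbb Z$ and take the values $1,-1,0$ periodically on $h\mathbb Z$. Then $Q(\lambda)=\lambda^{2h}+\lambda^h+1$.
\end{rem}

\subsection{Families of outputs}
There are infinitely many outputs, so we group them into algebraic families. The following counting argument is standard, compare \cite{heintz,rbg}. A component always means an irreducible component.

\begin{lem}\label{lem:bez}
Consider at most $N$ polynomials of degree at most $\delta$ on a complex affine space. At most $(N\delta)^e$ varieties of codimension $e$ occur as a component of the common zero set of some subset of these polynomials.
\end{lem}
\begin{proof}
Such a component is the end of a chain $W_0\supsetneq\dots\supsetneq W_e$. Here $W_0$ is the whole space, and $W_{a+1}$ is a component of $W_a\cap\{f=0\}$ for one of the polynomials $f$ that does not vanish on $W_a$. By B\'ezout's inequality, the sum of $\deg W_a$ over all chains of length $a$ grows by a factor of at most $N\delta$ in each step.
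\end{proof}

For positive integers $\nu=(n_1,\dots,n_r)$ with sum at most $n$, let $X_\nu$ be the variety of all $\theta=(\lambda_j,p_j)_{j=1}^r$ with $\lambda_j\in\mathbb C^*$ and $\deg p_j<n_j$. Its dimension is at most $2n$. Put
\[
y_\theta(t)=\sum_{j=1}^rp_j(t)\lambda_j^t .
\]
We call $\theta$ \emph{regular} if the $\lambda_j$ are distinct and $\deg p_j=n_j-1$ for all $j$. By (F3), every nonzero complex sequence of order at most $n$ comes from a regular point. For $Y\subset\mathbb Z$ and $W\subset X_\nu$, define
\begin{align*}
V(Y)&=\{\theta\in X_\nu: y_\theta(t)=0\text{ for all }t\in Y\},\\
Z(W)&=\{t\in\mathbb Z: y_\theta(t)=0\text{ for all }\theta\in W\}.
\end{align*}
Sparse outputs form few families. The exponent in the following bound depends on the sparsity and not on $n$.

\begin{lem}\label{lem:sparse}
Let $I$ be an interval of length $\ell\ge2n$ and let $M\ge1$ be an integer. Consider all $\nu$, all $Y\subset I$ that omit at most $M$ points of some subinterval of $I$ of length $2n$, and all components $W$ of $V(Y)$ that contain a regular point. Then $\dim W\le M$, and up to renumbering of the terms there are at most $\ell^{8M}$ pairs $(\nu,W)$.
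\end{lem}

The proof is in Appendix~\ref{app:A}.

Applied to the whole window, Lemma~\ref{lem:sparse} leads to a number of samples of order $n\log T$. To remove $T$, we use families whose complexity is unaffected by a time shift.

\begin{defi}[Flat]
Let $\pi$ be a partition of $\{1,\dots,r\}$ and let $\alpha_1,\dots,\alpha_r\in\mathbb C^*$. For each $b\in\pi$, let $R_b$ be a linear space of tuples $(p_j)_{j\in b}$ with $\deg p_j<n_j$. The associated \emph{flat} is the set of $\theta\in X_\nu$ such that, for every $b\in\pi$ and some $\mu_b\in\mathbb C^*$,
\[
\lambda_j=\mu_b\alpha_j\ \ (j\in b),\qquad(p_j)_{j\in b}\in R_b .
\]
\end{defi}

A flat is closed and isomorphic to $\prod_b(\mathbb C^*\times R_b)$. The space $X_\nu$ is itself a flat.

\begin{lem}\label{lem:step}
Let $F$ be a flat and let $I$ be an interval of length $\ell$, located anywhere. At most $\ell^{2e}$ subvarieties of codimension $e$ in $F$ are a component of $F\cap V(Y)$ for some $Y\subset I$.
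\end{lem}
\begin{proof}
Let $I=[\tau,\tau+\ell)$. The substitution $\tilde p_j=\mu_b^\tau p_j$, $j\in b$, is an automorphism of $F$. In the new coordinates,
\[
y_\theta(\tau+t)=\sum_{b\in\pi}\mu_b^t\sum_{j\in b}\tilde p_j(\tau+t)\alpha_j^{\tau+t}
\]
is a polynomial of degree at most $\ell$ for $0\le t<\ell$. Since $F$ is Zariski open in an affine space, Lemma~\ref{lem:bez} applies.
\end{proof}

Components are not flats in general. However, one obtains a flat by discarding a few zeros, and their number does not depend on the length of the interval.

\begin{lem}\label{lem:hull}
Let $F$ be a flat, $\theta\in F$, and $Y_0$ a finite set of zeros of $y_\theta$. There is $Y\subset Y_0$ with $|Y_0\setminus Y|\le n^3$ such that some component of $F\cap V(Y)$ is a flat containing $\theta$.
\end{lem}

The proof is in Appendix~\ref{app:B}.

\section{Random sampling schemes}
\label{sec:schemes}
\subsection{Systems with arbitrary real entries}
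We now show that all obstructions other than missed classes, taken together, have a smaller exponential rate.

\begin{thm}\label{thm:main}
There are absolute constants $c_0,c_1$ such that, for all $T\ge k\ge n\ge3$,
\begin{equation}
\Pm\le\Pf\le\Pm+k^{c_1}e^{-4k/(3n)}.
\label{eq:thm}
\end{equation}
If moreover $k\ge c_0n\log n$, then
\begin{equation}
\Pf\le\big(1+e^{-k/(10n)}\big)\Pm,
\label{eq:ratio}
\end{equation}
and $\Pf$ is given by (\ref{eq:main}).
\end{thm}

The proof describes a vanishing output by its zeros near a few samples, on intervals of increasing length. The remaining samples are independent of this description, as in sample compression arguments \cite{lw}.

\begin{proof}
The lower bound is Lemma~\ref{lem:seq}(ii). By Lemma~\ref{lem:seq}(i), it remains to bound the probability that a nonzero sequence $y$ of order at most $n$, which is not a comb, vanishes at all samples. Write $y=y_\theta$ with $\theta$ regular. We will assign to $y$ an integer $K\in\{1,\dots,n\}$. With $\kappa=\max\{K,4/3\}$, we will show that a sequence with a given $K$ exists with probability at most
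\begin{equation}
k^{cK}e^{-\kappa k/n},
\label{eq:K}
\end{equation}
where $c$ is absolute. We may assume $k\ge2n$, since otherwise (\ref{eq:thm}) is trivial for $c_1\ge3$. Put
\[
L=4k^2n^6\le k^{10},\qquad L_s=L^{2^s}\quad(s\ge0).
\]

\emph{Step 1: Short windows.} Let $T<L^2$. Let $N$ be the number of nonzero values of $y$ in $[0,T)$, and put $K=\max\{1,\lfloor nN/T\rfloor\}$. By Lemma~\ref{lem:gap},
\[
\kappa T/n-2\le N<(K+1)T/n .
\]
The window contains at least $T/(4n)$ disjoint intervals of length $2n$, so one of them carries at most $8K$ nonzero values. The zero set $Y$ of $y$ in $[0,T)$ equals $Z(W)\cap[0,T)$ for any component $W$ of $V(Y)$ through $\theta$. By Lemma~\ref{lem:sparse}, there are at most $T^{64K}$ such sets $Y$. Each contains all samples with probability at most
\[
(1-\kappa/n+2/T)^k\le e^{2-\kappa k/n}.
\]
This proves (\ref{eq:K}) for short windows.

\emph{Step 2: A chain of families.} From now on, let $T\ge L^2$, and let $S$ be the largest integer with $L_S\le T$. Partition $\mathbb Z$ into the blocks $[aL_s,(a+1)L_s)$, and let $I_s(t)$ be the block containing $t$. Note that $[0,T)\subset I_{S+1}(0)$.

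Among the blocks $I_0(t_i)$, choose one with the smallest number $N$ of nonzero values of $y$. Put $K=\lfloor nN/L\rfloor$, which is at least one by (F1). Together with Lemma~\ref{lem:gap}, this gives
\begin{equation}
|I_0(t_i)\setminus Z(\{\theta\})|\ge\kappa L/n-2\quad\text{for all }i.
\label{eq:dense}
\end{equation}
Apply Lemma~\ref{lem:hull} to $X_\nu$ and the zeros of $y$ in the chosen block. We obtain a flat $F_*\ni\theta$ that is a component of $V(Y)$, where $Y$ omits fewer than
\[
(K+1)L/n+n^3\le(K+2)L/n
\]
points of the block. The block consists of $L/(2n)$ intervals of length $2n$. In one of them, $Y$ omits at most $2K+3\le5K$ points. Thus Lemma~\ref{lem:sparse} applies with $M=5K$, and $\dim F_*\le5K$.

An \emph{$s$-step} replaces a flat $F$ by a strictly smaller flat that contains $\theta$ and is a component of $F\cap V(Y)$, for some $i$ and some $Y\subset I_s(t_i)$. Starting from $F_*$, perform $0$-steps as long as possible, and call the result $F_0$. For $s=1,\dots,S$, obtain $F_s$ from $F_{s-1}$ by performing $s$-steps as long as possible. Finally, let $F_{S+1}$ be a component of $F_S\cap V(\{t_1,\dots,t_k\})$ through $\theta$. Put
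\[
e_s=\dim F_{s-1}-\dim F_s\quad(1\le s\le S+1),
\]
so that $\sum_se_s\le5K$. Let $\Pi$ consist of the index $i$ used for $F_*$ and the indices used in the steps. Every step lowers the dimension, so $|\Pi|\le6K$.

For $s\le S$, no $s$-step is possible from $F_s$. Hence Lemma~\ref{lem:hull}, applied to $F_s$ and the zeros of $y$ in $I_s(t_i)$, returns $F_s$ itself. Therefore
\begin{equation}
\big|I_s(t_i)\cap\big(Z(\{\theta\})\setminus Z(F_s)\big)\big|\le n^3\quad\text{for all }i.
\label{eq:few}
\end{equation}

\emph{Step 3: Location of the samples.} The sets $Z(F_s)$ increase with $s$ and are contained in $Z(\{\theta\})$. The last one contains all samples. Define the \emph{level} of $i$ as the least $s$ with $t_i\in Z(F_s)$.

Let $E_0$ be the set of $t\in[0,T)\cap Z(F_0)$ such that
\[
|I_0(t)\setminus Z(F_0)|\ge\kappa L/n-2 .
\]
For $s\ge1$, put $G_s=Z(F_s)\setminus Z(F_{s-1})$, and let $E_s$ be the set of $t\in[0,T)\cap G_s$ such that
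\[
|I_{s-1}(t)\cap G_s|\le n^3 .
\]
By (\ref{eq:dense}) and (\ref{eq:few}), an index of level $s$ has $t_i\in E_s$. The sets $E_0,\dots,E_s$ depend only on $K$ and $F_0,\dots,F_s$. Counting block by block gives
\[
\frac{|E_0|}T\le1-\frac\kappa n+\frac3L,\qquad\frac{|E_s|}T\le\frac{2n^3}{L_{s-1}}\quad(s\ge1).
\]
Since $2kn^3=L^{1/2}$, it follows that
\begin{align}
k|E_s|/T&\le L_s^{-1/4}\qquad(s\ge1),\label{eq:Es}\\
|E_0\cup\dots\cup E_s|/T&\le1-\kappa/n+1/k .\label{eq:Eall}
\end{align}

\emph{Step 4: The number of chains.} Fix $K$, $\Pi$, the values $(t_i)_{i\in\Pi}$, a level $s$, and $e_1,\dots,e_s$. We list all chains $F_0,\dots,F_s$ that the operations of Step~2 can produce from these data, ignoring the requirements that involve $\theta$ or maximality. This list does not depend on the other samples.

By Lemma~\ref{lem:sparse}, there are at most $6KL^{40K}$ choices of $F_*$ up to renumbering. Renumbering does not change the sets $E_a$, so we keep one representative of each choice. By Lemma~\ref{lem:step}, an $a$-step of codimension $e$ has at most $6KL_a^{2e}$ outcomes. The same holds for the passage to $F_{S+1}$, with $a=S+1$. An integer $e$ has at most $2^e$ compositions, so a succession of $a$-steps of total codimension $e$ has at most $(12KL_a^2)^e\le L_a^{3e}$ outcomes. After summing over the total codimension of the $0$-steps, which is at most $5K$, the list has at most
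\begin{equation}
L^{57K}\prod_{a=1}^sL_a^{3e_a}
\label{eq:chains}
\end{equation}
entries.

\emph{Step 5: Truncating the chain.} The product in (\ref{eq:chains}) can depend on $T$. We therefore keep only the part of the chain for which (\ref{eq:Es}) compensates. Put
\[
w_0=0,\qquad w_s=\sum_{a=1}^s2^{a-s}e_a .
\]
Then $w_s\le5K$ and $\sum_sw_s\le10K$. Call a level $s\ge1$ \emph{heavy} if $e_s\ge1$ and at least $16w_s$ indices outside $\Pi$ have level $s$.

Let $s$ now be the largest heavy level, or $s=0$ if there is none. No index has level $a\geq1$ if $e_a=0$. Hence the set $\Pi'$ of indices outside $\Pi$ with level greater than $s$ has at most $160K$ elements. Select $\rho=\lceil16w_s\rceil\le80K$ indices of level $s$ outside $\Pi$. The selected samples lie in $E_s$. All other samples with indices outside $\Pi\cup\Pi'$ lie in $E_0\cup\dots\cup E_s$, and there are at least $k-246K$ of them.

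\emph{Step 6: Union bound.} There are at most $(k+1)^{166K}$ choices of $(\Pi,\Pi')$. Fix one, together with $s$ and $e_1,\dots,e_s$. Condition on $(t_i)_{i\in\Pi}$ and fix a chain from the list in Step~4. The remaining samples are still independent and uniform. By (\ref{eq:Es}), the choice of the $\rho$ indices and the event that their samples lie in $E_s$ contribute a factor of at most
\[
L_s^{-\rho/4}\le L_s^{-4w_s}=\prod_{a=1}^sL_a^{-4e_a}.
\]
By (\ref{eq:Eall}) and $\kappa\le n$, the other samples contribute at most $\exp(246K+1-\kappa k/n)$.

We multiply by (\ref{eq:chains}) and sum over $s$ and $e_1,\dots,e_s$. Since $e_s\ge1$ unless $s=0$, each finitely supported sequence $(e_a)$ occurs at most once. Thus
\[
\sum_{s,\,e_1,\dots,e_s}\ \prod_{a=1}^sL_a^{-e_a}\le\prod_{a\ge1}(1-L_a^{-1})^{-1}\le2 .
\]
As $L\le k^{10}$, this proves (\ref{eq:K}) for long windows.

\emph{Step 7: Summation over $K$.} Take $c\ge1$ and $c_1=4(c+1)$. If $e^{k/(3n)}<k^{c+1}$, then (\ref{eq:thm}) is trivial. Otherwise, for $K\ge2$ we have $\kappa\ge4/3+K/3$, so (\ref{eq:K}) is at most $k^{-K}e^{-4k/(3n)}$. The sum over all $K$ is then at most $(k^c+1)e^{-4k/(3n)}$, which proves (\ref{eq:thm}).

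By Lemma~\ref{lem:miss}(i), the last term of (\ref{eq:thm}) is at most $k^{c_1}e^{-k/(9n)}\Pm$. If $k\ge c_0n\log n$ and $c_0$ is large enough, then $k^{c_1}\le e^{k/(90n)}$. This gives (\ref{eq:ratio}). In the same way, $n^4e^{-3k/(2n)}\le e^{-k/(10n)}\sigma$, so (\ref{eq:main}) follows from Lemma~\ref{lem:miss}(i).
\end{proof}

\begin{rem}
Universality is useful when the model is unknown. Suppose the samples are universal for order $2n$. If two free outputs of invertible systems of order $n$ agree at the samples, then they agree at all times. Indeed, each component of their difference is an output of an invertible companion system of order $2n$.
\end{rem}

\subsection{Systems with rational entries}
The constant $c_0$ from the preceding proof is large, so Theorem~\ref{thm:main} locates the transition only up to a constant factor. For rational entries, and more generally for entries in a number field of bounded degree, we can determine the factor. The tool is a reduction to a finite field.

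\begin{lem}\label{lem:red}
Let $y\ne0$ have order at most $n$ over a number field of degree at most $d$, and let $T>n$. Then there are $q\in\{2,4,\dots,2^d\}$, an integer $1\le m\le n$, an interval $I\subset[0,T)$ of length at least $m(T-n)/n$, and a sequence $\bar y\ne0$ of order at most $m$ over $\mathbb F_q$ that vanishes at all zeros of $y$ in $I$.
\end{lem}
\begin{proof}
Complete the field at a prime above $2$, with residue field $\mathbb F_q$. Adjoin an $n!$-th root of a uniformizer, which leaves the residue field unchanged. By the theory of Newton polygons \cite[Ch.~II, \S6]{neukirch}, the recurrence polynomial is a product of monic factors $Q_j$ of degrees $m_j$, such that all roots of $Q_j$ have absolute value $|\gamma_j|$. Here the $\gamma_j$ lie in the extended field and the $|\gamma_j|$ are distinct.

Accordingly, $y=\sum_jy_j$, where $y_j$ satisfies the recurrence $Q_j$. Omit the terms with $y_j=0$. The sequence $\gamma_j^{-t}y_j(t)$ satisfies a monic recurrence with integral coefficients and a unit constant term. It therefore has a value $b_j$ of maximal absolute value. The reduction $\bar y_j$ of $b_j^{-1}\gamma_j^{-t}y_j(t)$ is a nonzero sequence of order at most $m_j$ over $\mathbb F_q$.

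The functions $t\mapsto\log|b_j\gamma_j^t|$ are affine with distinct slopes. Apart from at most $n-1$ points, $[0,T)$ thus splits into intervals $I_j$, possibly empty, on which the $j$-th function is strictly the largest. If $t\in I_j$ and $y(t)=0$, the ultrametric inequality gives $|y_j(t)|<|b_j\gamma_j^t|$, i.e., $\bar y_j(t)=0$. Since $\sum_jm_j\le n$, some $j$ satisfies $|I_j|\ge m_j(T-n)/n$.
\end{proof}

\begin{thm}\label{thm:rat}
Fix $\varepsilon\in(0,1)$ and $d\ge1$, and let $T\ge n^2$. The following statements hold with probability tending to one as $n\to\infty$, uniformly in $T$.

(i) If $k\ge(2+\varepsilon)n\log n$, then (\ref{eq:obs}) has rank $n$ for all systems that satisfy Assumptions \ref{a1} and \ref{a2} and for which the entries of $A$ and $C$ generate a number field of degree at most $d$.

(ii) If $k\le(2-\varepsilon)n\log n$, then (\ref{eq:obs}) has rank less than $n$ for some system with integer entries that satisfies both assumptions.
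\end{thm}
\begin{proof}
Part (ii) follows from Lemmas \ref{lem:seq}(ii) and \ref{lem:miss}(ii). For (i), choose $\eta\in(0,1/4)$ with $(1-4\eta)(1+\varepsilon/2)\ge1+\eta$, and let $n$ be large. If the rank condition fails, Lemmas \ref{lem:seq}(i) and \ref{lem:red} provide $q$, $m$, $I$ and $\bar y$ such that $\bar y$ vanishes at all samples in $I$.

We first reduce the number of choices of $m$ and $I$. Round $m$ up to the next integer of the form $\lfloor(1+\eta)^a\rfloor$. This increases $m$ by a factor of at most $1+\eta$, and it leaves $O_\eta(\log n)$ values $m\le2n$. With $\Lambda=mT/n\ge mn$, we have $|I|\ge(1-2\eta)\Lambda$. Shrink $I$ so that it starts at a multiple of $\lceil\eta\Lambda\rceil$ and its length is the largest multiple of $2m$ not exceeding $(1-3\eta)\Lambda$. Now $|I|\ge(1-4\eta)\Lambda$, and for each $m$ there are at most $1+n/(\eta m)$ choices of $I$.

Fix $q$, $m$ and $I$. Divide $I$ into $N$ blocks of length $2m$. For a nonzero sequence $\bar y$ of order at most $m$ over $\mathbb F_q$, let $w_b(\bar y)$ count its nonzero values in block $b$, and let $w(\bar y)$ be the average over $b$. By (F1), $w_b(\bar y)\ge2$. The probability that $\bar y$ vanishes at all samples in $I$ is at most
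\[
\exp\Big(-\frac{k\,w(\bar y)\,|I|}{2mT}\Big)\le z^{w(\bar y)},\qquad z=n^{-1-\eta}.
\]
By (F2), $\bar y$ is determined by its values on any one block. Together with the convexity of $w\mapsto z^w$, this gives
\begin{align*}
\sum_{\bar y}z^{w(\bar y)}&\le\frac1N\sum_b\sum_{\bar y}z^{w_b(\bar y)}\\
&\le\sum_{j\ge2}\binom{2m}j(qz)^j\le(2mqz)^2,
\end{align*}
since $2mqz\le1$. Summing over $I$, $m$ and $q$ bounds the failure probability by $O_{\eta,d}(n^{-2\eta}\log n)$.
\end{proof}

\begin{rem}
The factor two is the cost of serving all these systems at once. Fix one single-output system satisfying both assumptions, and let $n$ divide $T$. If the kernel of (\ref{eq:obs}) has dimension $j$, then at least $j$ of any $n$ consecutive instances would reduce it. Hence the expected number of samples until full rank is at most $\sum_{j=1}^nn/j\sim n\log n$.
\end{rem}

\section{Conclusion}
\label{sec:con}
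We studied random samples that determine the state of all observable invertible systems of order $n\ge3$. For $T\ge k\ge c_0n\log n$, almost all failures are caused by a missed residue class modulo some $h\le n$, and the failure probability is given by (\ref{eq:main}). For rational systems and $T\ge n^2$, the transition takes place at $(2+o(1))n\log n$ samples.

For arbitrary real entries and $T\ge n^2$, our results place the transition between $(2-o(1))n\log n$ and $c_0n\log n$. We expect the factor two to be correct in this case as well, but we have not proved it.

\appendix
\subsection{Proof of Lemma~\ref{lem:sparse}}
\label{app:A}
\begin{proof}
We use output values as coordinates. Let $m=\sum_jn_j$. Choose an interval $J\subset I$ of length $2m$ of which $Y$ omits at most $M$ points, and put
\[
\psi(\theta)=(y_\theta(t))_{t\in J}\in\mathbb C^{2m}.
\]
Then $\psi(W)$ lies in a coordinate subspace $E$ of dimension $\min\{M,2m\}$. Let $W^\circ$ be the set of regular points of $W$ that lie on no other component of $V(Y)$. It is open in $V(Y)$ and dense in $W$. By (F2) and (F3), $\psi(\theta)$ determines a regular $\theta$ and its type $\nu$ up to renumbering. Hence the Zariski closure $\Sigma$ of $\psi(W^\circ)$ satisfies $\dim W=\dim\Sigma\le M$.

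For given $m$ and $J$, the variety $\Sigma$ determines $(\nu,W)$ up to renumbering. Indeed, if $W'$ yields the same $\Sigma$, then $\psi(W'^\circ)$ contains a dense open subset of $\Sigma$. A dense open subset of $W$ is thus covered by the finitely many renumberings of $W'$. By irreducibility and equality of dimensions, $W$ is one of them. It therefore suffices to count the varieties $\Sigma$.

For $z=(z_0,\dots,z_{2m-1})$ and $i=0,1$, put
\[
H_i(z)=\det(z_{a+b+i})_{0\le a,b<m}.
\]
Both determinants are nonzero at $\psi(\theta)$ if $\theta$ is regular. Otherwise, a nontrivial combination of $m$ consecutive shifts of $y_\theta$ would vanish at $m$ consecutive instances, and (F1) would give $y_\theta$ an order less than $m$.

Conversely, suppose $H_0(z)H_1(z)\ne0$. The equations
\[
\sum_{a=0}^m\beta_az_{a+b}=0\quad(0\le b<m),\qquad\beta_m=1,
\]
determine a polynomial $Q_z$. By Cramer's rule, each $H_0\beta_a$ is a polynomial of degree at most $m$ in $z$, and $\beta_0=\pm H_1/H_0$. Thus $z$ extends to a sequence $y^z$ with recurrence $Q_z$. Run the recurrence forwards or backwards from $J$. For $t\in I$, this expresses $y^z(t)$ as a polynomial $f_t(z)$ of degree at most $n\ell$, divided by a power of $H_0$ or $H_1$.

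Let $\xi_1,\dots,\xi_m$ be the roots of $Q_z$, with multiplicity. For $2\le j\le m$, put
\[
\Delta_j=H_0^{2n}\sum_{\substack{U\subset\{1,\dots,m\}\\|U|=j}}\ \prod_{\substack{a,b\in U\\a<b}}(\xi_a-\xi_b)^2 .
\]
The sum is symmetric and has degree less than $2n$ in each root. It is therefore a polynomial of degree less than $2n$ in the $\beta_a$, and $\Delta_j$ is a polynomial of degree at most $2n^2$ in $z$. If $Q_z$ has exactly $j$ distinct roots, all nonzero terms in the sum for $\Delta_j$ are equal, so $\Delta_j\ne0$. Hence $Q_z$ has at most $r$ distinct roots if and only if $\Delta_j=0$ for all $j>r$. In particular, $\Sigma$ is contained in
\[
\Sigma'=\{z\in E: f_t(z)=0\ (t\in Y),\ \Delta_j(z)=0\ (j>r)\}.
\]

We claim that $\Sigma$ is a component of $\Sigma'$. Fix $\theta\in W^\circ$ and let $z\in\Sigma'$ be close to $\psi(\theta)$. Then $Q_z$ has $n_j$ roots near each $\lambda_j$. They coincide, since there are at most $r$ distinct roots. Solving a nonsingular confluent Vandermonde system for the polynomials gives $y^z=y_{\theta'}$ with $\theta'\in X_\nu$ close to $\theta$. Since $\theta'\in V(Y)$, we get $\theta'\in W^\circ$ and $z\in\Sigma$. Thus $\Sigma$ and $\Sigma'$ agree near $\psi(\theta)$, which proves the claim.

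There are at most $\ell$ choices each for $m$ and $J$, and at most $\ell^M$ choices for $E$. The polynomials $f_t$ and $\Delta_j$ depend only on $m$ and $J$. There are at most $\ell^2$ of them, each of degree at most $\ell^2$. By Lemma~\ref{lem:bez}, the total count is at most
\[
\ell^{M+2}\sum_{e=0}^M\ell^{4e}\le\ell^{5M+3}\le\ell^{8M}.
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hull}}
\label{app:B}
We need a Wronskian argument of the kind used for vanishing sums in function fields \cite{bm}. For an irreducible closed subvariety $W\subset X_\nu$, let $\pi(W)$ be the partition in which $j$ and $l$ share a class if and only if $\lambda_j/\lambda_l$ is constant on $W$. Call $t\in Z(W)$ \emph{exceptional} if, for some $b\in\pi(W)$, the partial sum $\sum_{j\in b}p_j(t)\lambda_j^t$ does not vanish identically on $W$.

\begin{lem}\label{lem:wr}
There are at most $n(n-1)/2$ exceptional instances.
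\end{lem}
\begin{proof}
If $\pi(W)$ has only one class, there are none. Otherwise, let $Y$ be a nonempty finite set of exceptional instances. By irreducibility, there is $\theta_1\in W$ at which, for every $t\in Y$, some partial sum is nonzero. There is also $\theta_2\in W$ at which every nonconstant ratio $\lambda_j/\lambda_l$ differs from its value at $\theta_1$. Any two points of an irreducible variety lie on an irreducible curve in it \cite[\S6]{mumford}. Take such a curve through $\theta_1$ and $\theta_2$. We regard the $\lambda_j$ and the coefficients of the $p_j$ as meromorphic functions on its compact Riemann surface.

For each class $b$, let $\mu_b$ be one of the $\lambda_j$, $j\in b$. Let $U_b$ be the $\mathbb C$-span of the coefficients of the $p_j$, $j\in b$, and choose a basis $(f_{b,i})_i$ of $U_b$. Together, these bases have at most $n$ elements. The partial sum for $b$ at time $t$ lies in $\mu_b^tU_b$. Hence, for every $t\in Y$, the functions $\mu_b^tf_{b,i}$ are linearly dependent over $\mathbb C$.

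Choose a disc, with coordinate $z$, on which all these functions are holomorphic and the $\mu_b$ have no zeros. Fix branches of $\log\mu_b$. For $\tau\in\mathbb C$, form the Wronskian of the functions $\mu_b^\tau f_{b,i}$ and remove the factor $\mu_b^\tau$ from each column. The result $\Delta(\tau,z)$ is a polynomial in $\tau$ of degree at most $0+1+\dots+(n-1)$. It vanishes for $\tau\in Y$, so it suffices to show that $\Delta\ne0$.

Take $\tau=\sqrt2$. Analytic continuation along a loop $\omega$ avoiding the zeros and poles multiplies every element of $\mu_b^\tau U_b$ by
\[
\chi_b(\omega)=\exp\Big(\tau\oint_\omega\frac{d\mu_b}{\mu_b}\Big).
\]
For $b\ne b'$, the ratio $\mu_b/\mu_{b'}$ is nonconstant and therefore has a zero. Since $\tau$ is irrational, a loop around this zero gives $\chi_b(\omega)\ne\chi_{b'}(\omega)$. The spaces $\mu_b^\tau U_b$ thus belong to distinct characters of the fundamental group, and their sum is direct. Linearly independent analytic functions have a nonzero Wronskian, so $\Delta(\sqrt2,\cdot)\ne0$.
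\end{proof}

We can now prove Lemma~\ref{lem:hull}.

\begin{proof}
Let $W_0$ be a component of $F\cap V(Y_0)$ through $\theta$. Suppose that $W_a\ni\theta$ is a component of $F\cap V(Y_a)$. Obtain $Y_{a+1}$ from $Y_a$ by removing the instances that are exceptional for $W_a$.

We define a flat $G$ with partition $\pi(W_a)$. Let the $\alpha_j$ be the coordinates $\lambda_j$ of $\theta$. Each $b\in\pi(W_a)$ is a union of classes of the partition defining $F$. Let $R_b$ consist of the tuples $(p_j)_{j\in b}$ that satisfy the linear conditions of $F$ on these classes and
\[
\sum_{j\in b}p_j(t)\alpha_j^t=0\quad\text{for all }t\in Y_{a+1}.
\]
By construction, $W_a\subset G\subset F\cap V(Y_{a+1})$. Let $W_{a+1}$ be a component of $F\cap V(Y_{a+1})$ that contains $G$.

If $W_{a+1}=W_a$, then this component is the flat $G$, and we take $Y=Y_{a+1}$. Otherwise the dimension increases. The procedure therefore ends after at most $2n+1$ rounds. By Lemma~\ref{lem:wr}, it removes at most $(2n+1)n(n-1)/2\le n^3$ instances.
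\end{proof}

\begin{thebibliography}{99}
\bibitem{wang} L. Y. Wang, C. Li, G. Yin, L. Guo, and C.-Z. Xu, ``State observability and observers of linear-time-invariant systems under irregular sampling and sensor limitations'', {\it IEEE Transactions on Automatic Control}, vol. 56, pp. 2639--2654, 2011.

\bibitem{zeng} S. Zeng and F. Allg\"ower, ``A general sampled observability result and its applications'', {\it Proc. 55th IEEE Conference on Decision and Control}, pp. 3997--4002, 2016.

\bibitem{klm} I. Krauss, V. G. Lopez, and M. A. M\"uller, ``Sample-based observability of linear discrete-time systems'', {\it Proc. 61st IEEE Conference on Decision and Control}, 2022.

\bibitem{schmidt} W. M. Schmidt, ``The zero multiplicity of linear recurrence sequences'', {\it Acta Mathematica}, vol. 182, pp. 243--282, 1999.

\bibitem{av} F. Amoroso and E. Viada, ``On the zeros of linear recurrence sequences'', {\it Acta Arithmetica}, vol. 147, pp. 387--396, 2011.

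\bibitem{jungers} R. M. Jungers, W. P. M. H. Heemels, and A. Kundu, ``Observability and controllability analysis of linear systems subject to data losses'', arXiv:1609.05840, 2016.

\bibitem{park} S. Y. Park and A. Sahai, ``Intermittent Kalman filtering: Eigenvalue cycles and nonuniform sampling'', arXiv:1308.6107, 2013.

\bibitem{hr} I. Haviv and O. Regev, ``The restricted isometry property of subsampled Fourier matrices'', {\it Geometric Aspects of Functional Analysis}, Springer, pp. 163--179, 2017.

\bibitem{bik} W. Burstein, A. Iosevich, and B. Krause, ``Fourier ratio and restricted isometry via entropic descent'', arXiv:2609.22568, 2026.

\bibitem{blm} A. S. Bandeira, M. E. Lewis, and D. G. Mixon, ``Discrete uncertainty principles and sparse signal processing'', arXiv:1504.01014, 2015.

\bibitem{walsh} J. B{\l}asiok, P. Lopatto, K. Luh, J. Marcinek, and S. Rao, ``An improved lower bound for sparse reconstruction from subsampled Hadamard matrices'', arXiv:1903.12135, 2019.

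\bibitem{ds} D. L. Donoho and P. B. Stark, ``Uncertainty principles and signal recovery'', {\it SIAM Journal on Applied Mathematics}, vol. 49, pp. 906--931, 1989.

\bibitem{massey} J. L. Massey, ``Shift-register synthesis and BCH decoding'', {\it IEEE Transactions on Information Theory}, vol. 15, pp. 122--127, 1969.

\bibitem{heintz} J. Heintz, ``Definability and fast quantifier elimination in algebraically closed fields'', {\it Theoretical Computer Science}, vol. 24, pp. 239--277, 1983.

\bibitem{rbg} L. R\'onyai, L. Babai, and M. K. Ganapathy, ``On the number of zero-patterns of a sequence of polynomials'', {\it Journal of the American Mathematical Society}, vol. 14, pp. 717--735, 2001.

\bibitem{lw} N. Littlestone and M. Warmuth, ``Relating data compression and learnability'', technical report, University of California, Santa Cruz, 1986.

\bibitem{neukirch} J. Neukirch, {\it Algebraic Number Theory}, Springer, 1999.

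\bibitem{bm} W. D. Brownawell and D. W. Masser, ``Vanishing sums in function fields'', {\it Mathematical Proceedings of the Cambridge Philosophical Society}, vol. 100, pp. 427--434, 1986.

\bibitem{mumford} D. Mumford, {\it Abelian Varieties}, Oxford University Press, 1970.
\end{thebibliography}
\end{document}
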